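# Three Dimensions Suffice: The Exact Linear Separation Power of Sheaf Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion on a suitable cellular sheaf makes the classes of a graph linearly separable in the infinite time limit. Bodnar et al. proved this for $C$ classes using diagonal restriction maps and stalks of dimension $d\ge C$, and for at most eight classes using orthogonal maps. We show that $d=3$ suffices for any number of classes, with either kind of map. Signs and asymmetric maps are also unnecessary: on every connected graph with at least three nodes, the task is solved by three ordinary heat diffusions whose edge weights are arbitrarily close to one. We prove matching impossibility results, and so determine the exact number of classes that symmetric, diagonal, orthogonal and general sheaves can separate, for every stalk dimension and every number of channels. Finally, we show that orthogonal sheaves can solve all tasks from *every* initial condition with a non-zero limit if and only if $d$ is divisible by four.

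## 1 Introduction

Sheaf neural networks [7] replace the graph Laplacian by the Laplacian of a cellular sheaf [8]. Their main theoretical support is the separation hierarchy of Bodnar, Di Giovanni, Chamberlain, Liò and Bronstein [2, Propositions 8–13]. In dimension $d=1$, symmetric sheaves can fail with two classes, and all invertible sheaves fail with three. Diagonal sheaves separate $C$ classes when $d\ge C$. Orthogonal sheaves do so when $C\le 2d$ and $d\in\{2,4\}$. This suggests that heterophily calls for asymmetric maps and that more classes call for wider stalks. We show that neither is needed once $d=3$.

**Contributions.** In Section 3, we compute the separation power of every class of sheaves in the hierarchy (Theorem 6). For diagonal sheaves, the sufficient dimension drops from $C$ to $3$. For orthogonal sheaves, eight classes in dimension four become arbitrarily many in dimension three. The dimension is optimal: with one channel, there is a tree with five classes that no two-dimensional sheaf with invertible maps separates.

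The positive result for diagonal sheaves comes from a stronger statement (Theorem 7). Any function $V\to\mathbb R^{d-1}$ can be recovered exactly, by an affine map, from the limits of $d$ positively weighted heat diffusions.

In Section 4, we determine when orthogonal sheaves can dispense with exceptional initial conditions (Theorem 12). We also show that our three-dimensional constructions separate the classes in finite time, logarithmic in the number of nodes for a fixed spectral gap. All proofs are in the appendices.

## 2 Background

**Cellular Sheaves.** Throughout, $G=(V,E)$ is a finite, simple, connected graph with $n\ge3$ nodes, and $k_v$ is the degree of $v$. A labelling $c:V\to\{1,\dots,C\}$ partitions $V$ into non-empty classes. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition 1.** A sheaf $\mathcal F$ on $G$ with stalk dimension $d$ is given by a $d\times d$ *restriction map* $\mathcal F_{v\trianglelefteq e}$ for each endpoint $v$ of each edge $e$. Its Laplacian is the symmetric operator $L_{\mathcal F}$ on $(\mathbb R^d)^V$ with
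$$x^\top L_{\mathcal F}x=\sum_{e=\{u,v\}\in E}|\mathcal F_{u\trianglelefteq e}x_u-\mathcal F_{v\trianglelefteq e}x_v|^2 .$$
The normalised Laplacian is $\Delta_{\mathcal F}=D^{-1/2}L_{\mathcal F}D^{-1/2}$, where $D$ is block diagonal with blocks $D_v=\sum_{e\ni v}\mathcal F_{v\trianglelefteq e}^\top\mathcal F_{v\trianglelefteq e}$.

As in the hierarchy of [2], all restriction maps are invertible. We denote the class of all such sheaves by $\mathcal H^d_{\rm gen}$ and consider four subclasses:

- $\mathcal H^d_{\rm sym}$, where $\mathcal F_{u\trianglelefteq e}=\mathcal F_{v\trianglelefteq e}$ on every edge $e=\{u,v\}$;
- $\mathcal H^d_{\rm diag}$, where the maps are diagonal;
- $\mathcal H^d_{\rm orth}$, the $O(d)$-*bundles*, where the maps are orthogonal;
- $\mathcal H^d_{\rm pos}:=\mathcal H^d_{\rm sym}\cap\mathcal H^d_{\rm diag}$.

For a sheaf in $\mathcal H^d_{\rm pos}$, the operator $\Delta_{\mathcal F}$ is a direct sum of $d$ normalised graph Laplacians with positive edge weights.

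**Sheaf Diffusion.** With $f$ channels, the features form a matrix $X\in\mathbb R^{nd\times f}$ with one block $X_v\in\mathbb R^{d\times f}$ per node. They evolve by
$$\dot X(t)=-\Delta_{\mathcal F}X(t).$$
Since $\Delta_{\mathcal F}$ is positive semi-definite, the limit $X(\infty)$ is obtained by projecting each column of $X(0)$ orthogonally onto the *harmonic space* $\ker\Delta_{\mathcal F}$.

## 3 The Exact Expressive Power of Sheaf Diffusion

**Preliminaries.** We call a family of points $(y_v)_{v\in V}$ *separated* if, for each class, some affine function is positive on the points of that class and negative on all the others. This one-versus-rest notion is the one used in [2] (see the proof of Proposition 11 there). It has two immediate properties.

- **(S1)** If the image of a family under an affine map is separated, then so is the family.
- **(S2)** In a separated family, the convex hull of a class is disjoint from the convex hull of the union of the other classes. In particular, no line meets the convex hulls of three classes, because among three collinear points one lies between the other two.

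### 3.1 Harmonic Space of Normalised Sheaf Laplacians

Given positive definite matrices $(W_e)_{e\in E}$ and orthogonal matrices $(Q_v)_{v\in V}$, let $\mathcal F(W,Q)$ be the sheaf with $\mathcal F_{v\trianglelefteq e}=W_e^{1/2}Q_v^\top$. Put
$$S_v=\sum_{e\ni v}W_e,\qquad H_v=Q_vS_v^{1/2}.$$
The first lemma is a matrix-weighted form of a computation in [2, Appendix B].

**Lemma 2.** *The harmonic space of $\mathcal F(W,Q)$ is $\{(H_va)_{v\in V}:a\in\mathbb R^d\}$, and*
$$X_v(\infty)=H_vA,\qquad A=\Big(\sum_v S_v\Big)^{-1}\sum_vH_v^\top X_v(0)\in\mathbb R^{d\times f}.$$
*The linear map $X(0)\mapsto A$ is onto. Every symmetric sheaf has the same Laplacian as some $\mathcal F(W,I)$. Every $O(d)$-bundle over a tree has the same Laplacian as some $\mathcal F(I,Q)$.*

By surjectivity, a statement that holds for almost all $A$ holds for almost all initial conditions.

A symmetric sheaf can store information only in its weighted degrees $S_v$. These cannot be chosen freely: on a bipartite graph, their sums over the two sides agree. This identity causes the failure in [2, Proposition 9]. However, the limit depends on the *square roots* of the degrees. Our main lemma uses the strict concavity of the square root to absorb the constraint into one translation, shared by all nodes.

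**Lemma 3.** *Let $\mathcal S$ be either the space of diagonal or the space of symmetric $d\times d$ matrices. Let $0<\varepsilon\le 1/2$ and $\eta=2^{-15}\varepsilon^4n^{-7}$. For any matrices $Y_v\in\mathcal S$ with $\|Y_v\|\le1$, there are scalars $\omega_v$, a matrix $B\in\mathcal S$ and weights $W_e\in\mathcal S$ with $\|W_e-I\|\le\varepsilon$ such that*
$$S_v^{1/2}=\omega_vI+\eta Y_v+B\qquad\text{for all }v\in V.$$

In the other direction, normalisation imposes a restriction on all sheaves. It underlies our impossibility results.

**Lemma 4.** *Let $\mathcal F\in\mathcal H^d_{\rm gen}$ and $h\in\ker\Delta_{\mathcal F}$. Then $|h_v|^2\ge\sum_u|h_u|^2$, where the sum is over the leaves $u$ adjacent to $v$.*

### 3.2 The Separation Capacity of Sheaf Diffusion

**Definition 5.** Fix the number of channels $f$. Following [2], a class of sheaves $\mathcal H$ has *linear separation power* over a family of labelled graphs if each graph in the family carries a sheaf from $\mathcal H$ for which $(X_v(\infty))_{v\in V}$ is separated for almost all $X(0)$. The *capacity* of $\mathcal H$ is the supremum of the integers $C$ for which $\mathcal H$ has linear separation power over all connected graphs with $n\ge3$ nodes and at most $C$ classes.

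**Theorem 6.** *The capacities are exactly as follows.*

| Class | $d=1$, any $f$ | $d=2$, $f=1$ | $d=2$, $f\ge2$ | $d\ge3$, any $f$ |
|---|:-:|:-:|:-:|:-:|
| $\mathcal H^d_{\rm pos}$ | 1 | 2 | 2 | $\infty$ |
| $\mathcal H^d_{\rm sym}$ | 1 | 2 | $\infty$ | $\infty$ |
| $\mathcal H^d_{\rm diag}$ | 2 | 4 | 4 | $\infty$ |
| $\mathcal H^d_{\rm orth}$ | 2 | 4 | 8 | $\infty$ |
| $\mathcal H^d_{\rm gen}$ | 2 | 4 | $\infty$ | $\infty$ |

The column $d=1$ and the lower bound $4$ for $\mathcal H^2_{\rm orth}$ (and hence $\mathcal H^2_{\rm gen}$) are from [2]. The assumption $n\ge3$ matters only for the first two rows. On a single edge, a symmetric sheaf gives both nodes the same limit, whereas opposite signs separate them. We now state the results that make up the table.

**Symmetric and diagonal.** Say that a sheaf *interpolates* $y:V\to\mathbb R^m$ if, for almost every $X(0)$, some affine map sends $X_v(\infty)$ to $y_v$ for all $v$.

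**Theorem 7.**

- (a) *If $m\le d-1$, every $y:V\to\mathbb R^m$ is interpolated by a sheaf in $\mathcal H^d_{\rm pos}$, for all $f\ge1$.*
- (b) *If $m\le d(d+1)/2-1$, every $y:V\to\mathbb R^m$ is interpolated by a sheaf in $\mathcal H^d_{\rm sym}$, for all $f\ge d$.*
- (c) *If $m=d$ and $f=1$, there is a function on a star that no sheaf in $\mathcal H^d_{\rm gen}$ interpolates.*

*In (a) and (b), the restriction maps can be taken arbitrarily close to the identity.*

For classification, let $\theta_v=2\pi c(v)/C$ and interpolate $y_v=(\cos\theta_v,\sin\theta_v)$. This family is separated. By (S1), the class $\mathcal H^d_{\rm pos}$ has infinite capacity for $d\ge3$, and so does $\mathcal H^2_{\rm sym}$ for $f\ge2$.

Theorem 7 also settles the weaker *argmax* criterion. This asks for $C$ affine scores such that, at each node, the score of the correct class is strictly the largest.

**Corollary 8.** *Under the argmax criterion, $\mathcal H^2_{\rm pos}$ classifies every labelled graph for almost all initial conditions. On some tree with three classes, every sheaf in $\mathcal H^1_{\rm gen}$ fails for all initial conditions.*

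**Orthogonal.** The construction in [2] sends the classes to mutually orthogonal or opposite directions, which limits their number. It is enough for the directions to be extreme rays of a cone. Rotations about a fixed axis achieve this for almost every starting vector.

**Proposition 9.** *For every $d\ge3$, the bundles with maps in $SO(d)$ have infinite capacity.*

**Two-dimensional stalks.** The remaining entries are finite, and signs attain them.

**Proposition 10.** *The classes $\mathcal H^2_{\rm diag}$ and $\mathcal H^2_{\rm orth}$ have capacity at least $4$. For $f\ge2$, the class $\mathcal H^2_{\rm orth}$ has capacity at least $8$.*

For the converse, let $T_C$ be the following labelled tree. Take a path of $C$ *hubs*, one from each class, and attach to every hub $16$ leaves from each class.

**Proposition 11.**

- (a) *On $T_5$, the limit is never separated if $\mathcal F\in\mathcal H^2_{\rm gen}$ and $f=1$, or if $\mathcal F\in\mathcal H^2_{\rm diag}$ and $f$ is arbitrary.*
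- (b) *On $T_3$, the limit is never separated if $\mathcal F\in\mathcal H^2_{\rm pos}$. If $\mathcal F\in\mathcal H^2_{\rm sym}$ and $f=1$, separation fails on a non-empty open set of initial conditions.*
- (c) *There is a tree with nine classes on which the limit is never separated, for any $\mathcal F\in\mathcal H^2_{\rm orth}$ and any $f$.*

> **Summary:** With one channel, diagonal, orthogonal and general sheaves need the same stalk dimension: one for two classes, two for three or four classes, and three for any larger number. From dimension three on, positively weighted heat diffusion already solves every task.

## 4 Separation for Every Initial Condition and in Finite Time

The bundles in [2, Proposition 13] do more than Definition 5 requires, since they fail only when the limit is zero. Say that a sheaf *always separates* a labelled graph if its harmonic space is non-trivial and every non-zero element of it is separated. For such a sheaf and any $f$, the limit is separated unless $X(\infty)=0$.

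This property can also be achieved for any number of classes, but there is a topological obstruction in three out of every four dimensions.

**Theorem 12.** *Every labelled connected graph carries an $O(d)$-bundle that always separates it if and only if $4$ divides $d$. When $4\nmid d$, there is a counterexample that is a tree of maximum degree four.*

Next, we remove the infinite time limit. Let $\lambda$ be the smallest positive eigenvalue of the normalised graph Laplacian of $G$, and let $C\ge2$. We consider two sheaves with $d=3$, each with a margin parameter $\kappa$:

1. the $SO(3)$-bundle constructed for Proposition 9, with $\kappa=C^{-2}$;
2. the sheaf $\mathcal F(W,I)\in\mathcal H^3_{\rm pos}$ given by Lemma 3 for $Y_v=\operatorname{diag}(0,\cos\theta_v,\sin\theta_v)$, with $\kappa=\eta C^{-2}$.

**Proposition 13.** *Let $f=1$ and $0<\delta<1$, and let $X(0)$ have independent standard Gaussian entries. For either sheaf above, with probability at least $1-\delta$, the family $(X_v(t))_{v\in V}$ is separated at all times*
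$$t\ge\frac5\lambda\log\frac{6n}{\kappa\delta}.$$

> **Summary:** The least dimension in which orthogonal sheaves solve every task is three for almost all initial conditions, and four for all initial conditions with a non-zero limit. For fixed $\varepsilon$ and $\delta$, both three-dimensional constructions need diffusion time only $O(\lambda^{-1}\log n)$.

## 5 Related Work, Discussion, and Conclusion

**Linear Separation by Sheaf Diffusion.** The problem and the hierarchy are due to Bodnar et al. [2]. We build on three of their ideas: opposite signs, quaternion multiplication, and the arrangement of classes around a circle. They used the last to handle any number of classes on *regular* graphs with $d=2$. Proposition 9 replaces their circle by a cone, which makes the degrees irrelevant.

Hume and Liò [6] revisit these results, using direct sums whose dimension is linear in $C$. Gillespie et al. [4] point out that the guarantee in [2] for rotations stops at eight classes, and prove a further separation result for special orthogonal maps. Propositions 9 and 11 identify three as the least dimension in which such maps can handle every $C$.

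**Other Dynamics.** López Amado et al. [9] show that a complex-weighted random walk can give each class its own phase in the steady state, for any number of classes. Distinct phases suffice for the argmax criterion. They do not imply one-versus-rest separation when the magnitudes vary, so there is no conflict with Proposition 11. Corollary 8 meets the argmax criterion in the same real dimension using only positive weights.

Bourgerie et al. [3] use sign vectors to recover $\binom d{\lfloor d/2\rfloor}$ classes at the equilibrium of a non-linear sheaf model. Bamberger et al. [1] build networks on the flat bundles $\mathcal F(I,Q)$ and prove a universality theorem for them, given injective positional encodings. These results concern models other than the plain linear diffusion studied here.

**Topology.** The last step in the proof of Theorem 12 is the characteristic class argument that Stiefel used for real division algebras [10, §4]. What we add is the construction of an odd family of invertible matrices from the separation hypothesis.

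**Limitations.** As in [2], the sheaf depends on the labels and the classifier depends on the initial condition. Our results therefore concern what can be represented, and do not address training or generalisation. They are stated for the normalisation $D^{-1/2}L_{\mathcal F}D^{-1/2}$, on which both Lemma 3 and Lemma 4 rely. The margin we obtain for symmetric sheaves is only inverse polynomial in $n$, and we do not claim that its exponent is optimal.

**Conclusion.** The linear separation hierarchy of sheaf diffusion collapses at stalk dimension three, and Theorem 6 describes it exactly below that dimension. Any advantage of wider stalks or richer maps beyond this point must come from finer properties, such as margins, sensitivity to the initial condition, or ease of learning.

## A Proofs for the Harmonic Space

**Proof of Lemma 2.** Since $G$ is connected, $L_{\mathcal F}x=0$ exactly when $Q_v^\top x_v$ equals a vector $a$ independent of $v$. We have $D_v=Q_vS_vQ_v^\top$, so $D_v^{1/2}Q_va=H_va$. This describes $\ker\Delta_{\mathcal F}=D^{1/2}\ker L_{\mathcal F}$.

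Stack the $H_v$ into a matrix $H\in\mathbb R^{nd\times d}$. The orthogonal projection onto its range is $H(H^\top H)^{-1}H^\top$, and $H^\top H=\sum_vS_v$. This gives the formula for $A$. Any $A$ is attained by $X(0)=HA$.

For a symmetric sheaf, take $W_e=\mathcal F_{v\trianglelefteq e}^\top\mathcal F_{v\trianglelefteq e}$. For a bundle over a tree, work outwards from a root to choose $Q_v\in O(d)$ with $\mathcal F_{u\trianglelefteq e}Q_u=\mathcal F_{v\trianglelefteq e}Q_v=:O_e$ on each edge. Then $\mathcal F_{v\trianglelefteq e}=O_eQ_v^\top$, and the orthogonal factor $O_e$ does not affect the Laplacian. ∎

**Proof of Lemma 3.** Fix a rooted spanning tree of $G$ and let $s_v=(-1)^{\operatorname{depth}(v)}$. Put
$$\sigma_0=\frac{\varepsilon^2}{64n^2},\qquad \beta=\frac{\sigma_0}{4n},\qquad\text{so that}\qquad \eta=\frac{\sigma_0\beta}{2n^2}\le\beta<\frac12 .$$

*Step 1: unbalancing the square roots.* Since $n\ge3$, some node $v_0$ has degree $k\ge2$. Give two of its edges the weights $1+\alpha_1$ and $1+\alpha_2$, and give all other edges weight $1$. For these weights $w_e$, let
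$$\sigma(\alpha_1,\alpha_2)=\sum_vs_v\Big(\sum_{e\ni v}w_e\Big)^{1/2}.$$
Only the term $v=v_0$ depends on both variables. With $\rho=\varepsilon/2$, we therefore have
$$|\sigma(\rho,\rho)-\sigma(\rho,0)-\sigma(0,\rho)+\sigma(0,0)|=\big|\sqrt{k+2\rho}-2\sqrt{k+\rho}+\sqrt k\big|\ge\frac{\rho^2}{4n^{3/2}}\ge4\sigma_0 .$$
Here we used $k+2\rho\le n$ and $(\sqrt t)''=-\frac14t^{-3/2}$. Hence one of the four weightings has $|\sigma|\ge\sigma_0$. Fix it and set $\omega_v=(\sum_{e\ni v}w_e)^{1/2}$. Then
$$1\le w_e\le1+\varepsilon/2,\qquad1\le\omega_v\le\sqrt n,\qquad\sigma=\sum_vs_v\omega_v,\qquad|\sigma|\ge\sigma_0 .$$

*Step 2: choosing the translation.* The space $\mathcal S$ is closed under squaring, so
$$\Psi(B)=-\frac1{2\sigma}\sum_vs_v\big(2\eta\,\omega_vY_v+(\eta Y_v+B)^2\big)$$
is a continuous map $\mathcal S\to\mathcal S$. If $\|B\|\le\beta$, then $\|\eta Y_v+B\|\le2\beta$, and
$$\|\Psi(B)\|\le\frac{2\eta n^{3/2}+4n\beta^2}{2\sigma_0}\le\frac{\sigma_0\beta+\sigma_0\beta}{2\sigma_0}=\beta .$$
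By Brouwer's theorem, $\Psi$ has a fixed point $B$ with $\|B\|\le\beta$. Define
$$K_v=\omega_vI+\eta Y_v+B,\qquad R_v=K_v^2-\omega_v^2I=2\omega_v(\eta Y_v+B)+(\eta Y_v+B)^2\in\mathcal S .$$
Each $K_v$ is positive definite, because $\omega_v\ge1>2\beta$. Moreover,
$$\sum_vs_vR_v=2\sigma\big(B-\Psi(B)\big)=0,\qquad\|R_v\|\le4\beta\sqrt n+4\beta^2\le4\beta n=\sigma_0. \tag{1}$$

*Step 3: realising the degrees.* We now solve the unsigned incidence system of the tree, a standard step (cf. [5, Chapter 8]). For the tree edge $e$ joining $v$ to its parent, put $N_e=s_v\sum_us_uR_u$, where $u$ runs over $v$ and its descendants. Put $N_e=0$ on all other edges.

At any node $v$, the matrices on the edges to its children sum to $-s_v\sum_us_uR_u$, with $u$ running over the proper descendants of $v$. If $v$ is not the root, adding the parent edge gives $\sum_{e\ni v}N_e=R_v$. At the root, the same identity follows from (1). Also $\|N_e\|\le n\sigma_0\le\varepsilon/2$.

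Set $W_e=w_eI+N_e\in\mathcal S$. Then $\|W_e-I\|\le\varepsilon$ and $S_v=\omega_v^2I+R_v=K_v^2$. As $K_v$ is positive definite, $S_v^{1/2}=K_v$. ∎

**Proof of Lemma 4.** The vector $x=D^{-1/2}h$ lies in $\ker L_{\mathcal F}$. Therefore $m_e=|\mathcal F_{v\trianglelefteq e}x_v|^2$ is the same for both endpoints $v$ of $e$, and
$$|h_v|^2=x_v^\top D_vx_v=\sum_{e\ni v}m_e .$$
For a leaf $u$ with edge $e$, this reads $|h_u|^2=m_e$. The claim follows since all $m_e$ are non-negative. ∎

## B Proofs for the Separation Capacity

**Proof of Theorem 7.** Let $\mathcal S$ be the diagonal matrices in (a) and the symmetric matrices in (b). In both cases $m\le\dim\mathcal S-1$, so there are linear maps $\iota:\mathbb R^m\to\mathcal S$ and $\Lambda:\mathcal S\to\mathbb R^m$ with $\Lambda\iota=\mathrm{id}$ and $\Lambda(I)=0$. After rescaling both, we may assume $\|\iota(y_v)\|\le1$ for all $v$.

Apply Lemma 3 with $Y_v=\iota(y_v)$. The sheaf $\mathcal F(W,I)$ lies in the required class, and $\|W_e^{1/2}-I\|\le\varepsilon$. Its matrices $H_v=S_v^{1/2}$ satisfy
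$$y_v=\eta^{-1}\Lambda(H_v-B).$$
By Lemma 2, $X_v(\infty)=H_vA$. The linear map $H\mapsto HA$ is injective on diagonal matrices if no row of $A$ vanishes. It is injective on all matrices if $A$ has rank $d$. The first condition holds for almost all $A$, and so does the second when $f\ge d$. Composing a linear left inverse with the displayed affine map proves (a) and (b).

For (c), let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Take a star with $d+2$ leaves. Give the leaves the values $0,0,e_1,\dots,e_d$ and the centre the value $0$. Suppose an affine map $\mathbb R^d\to\mathbb R^d$ sends the blocks of some $h\in\ker\Delta_{\mathcal F}$ to these values. This map is onto, hence injective. So the centre and the first two leaves have the same feature $z$. Lemma 4 gives $|z|^2\ge2|z|^2+\sum_u|h_u|^2$, with $u$ running over the remaining leaves. Thus $h=0$, which is impossible because the values are not constant. ∎

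**Proof of Proposition 9.** We may assume $C\ge2$. Put $\mu_i=2\pi i/C$ and
$$z_v=\sqrt{k_v}\,(1,\cos\theta_v,\sin\theta_v)^\top,\qquad\phi_i(z)=-z_1\cos\frac\pi C+z_2\cos\mu_i+z_3\sin\mu_i .$$
Then $\phi_i(z_v)=\sqrt{k_v}\,g_i(v)$, where $g_i(v)=\cos(\theta_v-\mu_i)-\cos(\pi/C)$. For $x=\pi/C\le\pi/2$, we have
$$\cos x-\cos2x=(1-\cos x)(1+2\cos x)\ge1-\cos x\ge2/C^2 .$$
It follows that
$$g_i(v)\ge2/C^2\ \text{ if }c(v)=i,\qquad g_i(v)\le-2/C^2\ \text{ otherwise}. \tag{2}$$
In particular, the family $(z_v)$ is separated.

For $d=3$, use $\mathcal F(I,Q)$, where $Q_v$ is the rotation by $\theta_v$ about the first coordinate axis. Let $a$ be the first column of $A$. By Lemma 2, the first channel of the limit is
$$\sqrt{k_v}\,Q_va=M_az_v,\qquad M_a=\begin{pmatrix}a_1&0&0\\0&a_2&-a_3\\0&a_3&a_2\end{pmatrix}. \tag{3}$$
The determinant $a_1(a_2^2+a_3^2)$ is non-zero for almost all $a$, and then (S1) applies. For $d>3$, use $Q_v\oplus I_{d-3}$ and discard the extra coordinates. ∎

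**Proof of Proposition 10.** The orthogonal matrices
$$J_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad J_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad J_3=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad J_4=\begin{pmatrix}0&1\\1&0\end{pmatrix}$$
form a basis of $\mathbb R^{2\times2}$. Take $m=2$ for the first claim and $m=4$ for the second. Assign distinct elements of $\{\pm J_1,\dots,\pm J_m\}$ to the classes, and let $Q_v$ be the matrix assigned to $c(v)$. The sheaf $\mathcal F(I,Q)$ is orthogonal, and it is also diagonal when $m=2$.

The matrices $J_1A,\dots,J_mA$ are linearly independent for almost all $A$. Indeed, for $m=2$ it suffices that no row of $A$ vanishes, and for $m=4$ it suffices that $A$ has rank two. Choose linear functionals with $\ell_j(J_lA)=\delta_{jl}$. Since $X_v(\infty)=\sqrt{k_v}\,Q_vA$, the function $\pm\ell_j-\frac12$ is positive on the class assigned $\pm J_j$ and negative on all others. ∎

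The upper bounds rest on the following fact from plane geometry.

**Lemma 14.** *Consider a labelled family of points in a Euclidean plane, and let $r\ge0$. Suppose that each class $i$ in a set $\mathcal I$ contains points $p_i,q_i$ with $|p_i|\le r$ and $|q_i|\ge4r$. The family is not separated in either of these cases:*

- (i) *$|\mathcal I|=3$, and some unit vector $\nu$ satisfies $\langle\nu,q_i\rangle\ge|q_i|\cos(2\pi/5)$ for all $i\in\mathcal I$;*
- (ii) *$|\mathcal I|=5$.*

**Proof.** (i) Since $4\cos(2\pi/5)>1$, we have $\langle\nu,p_i\rangle\le r\le\langle\nu,q_i\rangle$. The line $\langle\nu,\cdot\rangle=r$ therefore meets all three segments $[p_i,q_i]$, and (S2) applies.

(ii) Order the directions of the $q_i$ around the circle, choosing any direction when $q_i=0$. The five sums of two consecutive gaps add up to $4\pi$. So three of the directions lie in an arc of length at most $4\pi/5$. Apply (i) with $\nu$ the midpoint of that arc. ∎

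**Proof of Proposition 11.** Let $h$ be harmonic for any sheaf on $T_C$. Let $p_i$ be a feature of least norm in class $i$, let $q_i$ be the feature of the hub of class $i$, and put $r=\max_i|p_i|$. In a class attaining this maximum, all features have norm at least $r$. Every hub has $16$ leaves from that class, so Lemma 4 gives
$$|p_i|\le r,\qquad|q_i|\ge4r\qquad(1\le i\le C). \tag{4}$$

(a) By (4) and Lemma 14(ii), no harmonic $h$ on $T_5$ is separated when $d=2$. This proves the claim for $f=1$.

A sheaf in $\mathcal H^2_{\rm diag}$ is a direct sum of two one-dimensional sheaves. Each has a harmonic space of dimension at most one, since an element of $\ker L_{\mathcal F}$ is determined by its value at one node. Let $h^1,h^2$ span these spaces, taking $h^j=0$ for a trivial space. Row $j$ of $X_v(\infty)$ is $h^j_v\alpha_j^\top$, where $\alpha_j\in\mathbb R^f$ does not depend on $v$. The limit is thus a linear image of the harmonic family $h_v=(h^1_v,h^2_v)$. By (S1), it is not separated.

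(b) For $\mathcal F\in\mathcal H^2_{\rm pos}$, Lemma 2 lets us take $h^1,h^2$ above with positive entries. Then every $h_v$ is within angle $\pi/4$ of $(1,1)$. Apply (4), Lemma 14(i) and (S1).

Now let $\mathcal F\in\mathcal H^2_{\rm sym}$ and $f=1$, so that $X_v(\infty)=H_va$ with $H_v$ positive definite. For a positive definite $2\times2$ matrix $H$, the angle between $Ha$ and $a$ is at most the angle $\varphi\in[0,\pi/2]$ between $a$ and an eigenline of the largest eigenvalue. To see this, write $a=|a|(\cos\varphi,\sin\varphi)$ in a suitable orthonormal eigenbasis. Then $Ha$ has polar angle in $[0,\varphi]$.

Choose such an eigenline for each of the three hubs. The lines through the origin form a circle of length $\pi$. Those at angle at least $2\pi/5$ from a given line form a closed arc of length $\pi/5$, and three such arcs cannot cover the circle. Hence a non-empty open set of vectors $a$ make an angle less than $2\pi/5$ with all three eigenlines. For these $a$, Lemma 14(i) applies with $\nu=a/|a|$. By Lemma 2, the corresponding set of initial conditions is non-empty and open.

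(c) Take a path of hubs indexed by pairs $(i,j)$ with $1\le i\le9$ and $1\le j\le2^9+1$. Put hub $(i,j)$ in class $i$, and attach leaves with arbitrary labels until its degree is $16^j$. By Lemma 2, any $O(2)$-bundle on this tree has $X_v(\infty)=H_vA$ with $H_v=\sqrt{k_v}\,Q_v$ and $Q_v\in O(2)$. By (S1), it suffices to show that $(H_v)$ is not separated.

By pigeonhole, two levels $j<j'$ have the same sign vector $(\det Q_{(i,j)})_{i=1}^9$. Five entries of this vector agree. The ten corresponding matrices $Q_v$ are therefore all rotations or all reflections. So the ten matrices $H_v$ lie in one plane, either $\operatorname{span}(J_1,J_3)$ or $\operatorname{span}(J_2,J_4)$. Their Frobenius norms are $r=\sqrt2\cdot4^j$ at level $j$ and at least $4r$ at level $j'$. Lemma 14(ii) shows that this subfamily is not separated. ∎

**Proof of Corollary 8.** Interpolate $y_v=c(v)$ by Theorem 7(a). The score $2iy_v-i^2=y_v^2-(y_v-i)^2$ is uniquely maximised at $i=c(v)$.

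For $d=1$, the limit on $T_3$ is a linear image of a scalar harmonic family $h$. The argmax criterion would force the convex hulls of the classes of $h$ to be pairwise disjoint. Two of the three numbers $q_i$ in (4) are both non-negative or both non-positive. The two corresponding hulls then both contain $r$ or both contain $-r$. ∎

**Proof of Theorem 6.** *Dimension $d\ge3$.* Theorem 7(a), applied to $y_v=(\cos\theta_v,\sin\theta_v)$, covers $\mathcal H^d_{\rm pos}$ and the three classes containing it. Proposition 9 covers $\mathcal H^d_{\rm orth}$.

*Dimension $d=2$.* Theorem 7(b), with the same $y$, gives the two infinite entries. Theorem 7(a), with $y_v=c(v)$, gives the lower bounds equal to $2$. Proposition 10 gives the lower bounds equal to $4$ and $8$. Parts (b), (a) and (c) of Proposition 11 give the upper bounds $2$, $4$ and $8$, respectively.

*Dimension $d=1$.* These entries follow from [2, Propositions 9–11], and we include the short arguments. Taking $W_e=1$ and $Q_v=\pm1$ according to the class separates two classes whenever $A\ne0$. For any sheaf, the limit features are collinear, so (S2) rules out three classes. Finally, take a symmetric sheaf on the path $1,2,3,4$ with alternating labels. Then $H_1<H_2$ and $H_4<H_3$, so no affine function of $H_v$ is positive at nodes $1,3$ and negative at nodes $2,4$. ∎

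## C Proofs for Initial Conditions and Finite Time

**Proof of Theorem 12.** Suppose first that $d=4m$. Identify $\mathbb R^d$ with $\mathbb H^m$, and let $Q_v\in O(d)$ be left multiplication by the unit quaternion $(1+\mathbf i\cos\theta_v+\mathbf j\sin\theta_v)/\sqrt2$. The harmonic elements of $\mathcal F(I,Q)$ are the families $(\sqrt{k_v}\,Q_va)$. Such a family is the image of the separated family $(z_v)$ from the proof of Proposition 9 under the real linear map
$$z\mapsto(z_1+z_2\mathbf i+z_3\mathbf j)\,a/\sqrt2 .$$
This map multiplies norms by $|a|/\sqrt2$, so it has a left inverse for every $a\ne0$. By (S1), the bundle always separates the graph.

For the converse, cover $O(d)$ by $N$ open operator-norm balls of radius $1/2$ with centres in $O(d)$. Take a path of $2N+1$ hubs, all in different classes. Attach to each hub leaves of its own class until its degree is four. Suppose that some $O(d)$-bundle always separates this tree. By Lemma 2, its harmonic elements are $(H_va)$ with $H_v=\sqrt{k_v}\,Q_v$.

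Three hubs, say those of classes $1,2,3$, have their $Q_v$ in one ball, with centre $Q$. For $i=1,2,3$, let $U_i$ be the matrix $H_v$ at hub $i$, and let $P_i$ be the matrix $H_v$ at one of its leaves. Then
$$\|U_i-2Q\|<1,\qquad\|P_i\|=1. \tag{5}$$
We use these matrices to build a continuous odd map $S^2\to GL(d,\mathbb R)$.

Let $\Sigma$ be the hexagon $\{\xi\in\mathbb R^3:\sum_i\xi_i=0,\ \sum_i|\xi_i|=2\}$. For $\xi\in\Sigma$, the positive and negative parts $\xi^+$ and $\xi^-$ are probability vectors with disjoint supports. At least one of these supports is a single index. For $\tau\in[0,1]$, define
$$\Phi(\xi,\tau)=\sum_i\xi_i^+\big(\tau U_i+(1-\tau)P_i\big)-\sum_i\xi_i^-\big((1-\tau)U_i+\tau P_i\big).$$
This map is continuous and satisfies
$$\Phi(-\xi,1-\tau)=-\Phi(\xi,\tau). \tag{6}$$
Suppose $\Phi(\xi,\tau)a=0$ with $a\neq0$. Then, in the non-zero harmonic family $(H_va)$, the convex hull of one class meets the convex hull of the other two. This contradicts (S2), so every $\Phi(\xi,\tau)$ is invertible.

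By (5), $\|\Phi(\xi,1)-2Q\|<2$. The open ball of radius $2$ about $2Q$ is convex and consists of invertible matrices. We may therefore extend $\Phi$, keeping it invertible, by
$$\Phi(\xi,\tau)=(2-\tau)\,\Phi(\xi,1)+(\tau-1)\,2Q\qquad(1\le\tau\le2),$$
and then to $-1\le\tau\le0$ by (6). The extension is constant on each end of the cylinder $\Sigma\times[-1,2]$. Collapsing each end to a point gives a $2$-sphere, on which $(\xi,\tau)\mapsto(-\xi,1-\tau)$ is the antipodal map. We obtain a continuous map $\Phi:S^2\to GL(d,\mathbb R)$ with $\Phi(-x)=-\Phi(x)$.

The sum of $d$ copies of the tautological line bundle over $\mathbb{RP}^2$ is the quotient of $S^2\times\mathbb R^d$ by $(x,a)\sim(-x,-a)$. The map $[x,a]\mapsto([x],\Phi(x)a)$ trivialises this bundle. On the other hand, by [10, §4], its total Stiefel–Whitney class is
$$(1+w)^d=1+dw+\binom d2w^2\ \in\ H^*(\mathbb{RP}^2;\mathbb F_2)=\mathbb F_2[w]/(w^3).$$
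A trivial bundle has total class $1$. Hence $d$ and $\binom d2$ are both even, which means that $4\mid d$. ∎

**Proof of Proposition 13.** Write $a=A\in\mathbb R^3$ and $a_*=\min_j|a_j|$, which is positive almost surely. We first show that each class has a separating affine function with Lipschitz constant at most $2/a_*$ and absolute value at least $2\kappa$ at every $X_v(\infty)$.

For the bundle, take $\phi_i\circ M_a^{-1}$. The claim follows from (2) and (3), since $\phi_i$ has norm at most $\sqrt2$ and $\|M_a^{-1}\|\le1/a_*$.

For the second sheaf, consider the linear function
$$x\mapsto\Big(\frac{x_2}{a_2}-\frac{x_1}{a_1}\Big)\cos\mu_i+\Big(\frac{x_3}{a_3}-\frac{x_1}{a_1}\Big)\sin\mu_i ,$$
whose norm is at most $\sqrt3/a_*$. By Lemma 3, its value at $X_v(\infty)$ is $\eta\,g_i(v)$ plus a constant independent of $v$. Subtract this constant and use (2).

In both cases, the classes are therefore separated at time $t$ as soon as
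$$|X(t)-X(\infty)|<\kappa a_* . \tag{7}$$

The normalised Laplacian of the bundle is orthogonally conjugate to three copies of that of $G$, so its smallest positive eigenvalue is $\lambda$. For the second sheaf, it is a direct sum of three normalised graph Laplacians with weights $w_e\in[1/2,3/2]$. The smallest positive eigenvalue of each summand is
$$\min_{y\text{ non-constant}}\ \frac{\sum_{e=\{u,v\}}w_e(y_u-y_v)^2}{\min_{b\in\mathbb R}\sum_v\big(\sum_{e\ni v}w_e\big)(y_v-b)^2}\ \ge\ \frac\lambda3 .$$
Thus $|X(t)-X(\infty)|\le e^{-\lambda t/3}|X(0)|$ for both sheaves.

By Lemma 2, $a$ is a centred Gaussian vector with covariance $(\sum_vS_v)^{-1}$. This matrix is diagonal, with diagonal entries at least $2/(3n^2)$. Bounding the Gaussian density gives $\Pr(|a_j|\le s)\le sn\sqrt{3/\pi}\le sn$. Hence $a_*\ge\delta/(6n)$ with probability at least $1-\delta/2$. By Markov's inequality, $|X(0)|^2\le6n/\delta$ with probability at least $1-\delta/2$.

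When both events occur, (7) holds whenever $e^{\lambda t/3}>\kappa^{-1}(6n/\delta)^{3/2}$. The stated bound on $t$ gives $e^{\lambda t/3}\ge(6n/(\kappa\delta))^{5/3}$, which exceeds this quantity because $\kappa\le1<6n/\delta$. ∎
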